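\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bfv}{\bm{f}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\IntC}{\operatorname{Int}\mathcal C}

\begin{document}

\title{A Short Proof of Practical Fixed-Time Stability for Constrained
Integral Reinforcement Learning on a Bounded Operating Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vu recently proved practical fixed-time stability of a critic-only integral
reinforcement learning (IRL) controller with state and input constraints.
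The theorem assumes informative replay data, a nominal decay identity, a
bounded identification error, and that the state and the critic error stay
in a prescribed bounded region on all sampling windows. This paper gives a
short, self-contained proof under the same assumptions. The original argument
controls the window integral in its Lyapunov functional by a two-case
estimate for Lipschitz functions. Here, the decay inequality is integrated
once. This bounds the window integral in terms of the value at the start of
the window, which already appears with a negative sign in the derivative of
the functional. The critic is handled by convexity of its loss. The proof
applies to all positive weights in the functional, and the size of the
operating region affects only the residual, not the decay constant.
\end{abstract}

\begin{IEEEkeywords}
Practical fixed-time stability, integral reinforcement learning, inverse
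optimal control, experience replay, Lyapunov functionals.
\end{IEEEkeywords}

% ============================================================
\section{Introduction}

A learning controller acts on the plant while its weights are still wrong.
A guarantee on its settling time must therefore cover the state and the
weights together. In IRL the weights are trained on windows of past data,
and a natural Lyapunov functional has three parts: the current value
function, its integral over the last window, and the energy of the weight
error. Fixed-time convergence follows if the functional decays with one
power below one and another above one~\cite{Polyakov}. The delicate part is
to obtain the lower power for the window integral.

\subsection{Related Work and Motivation}

Vu~\cite{Vu} combined several established tools for plants with unknown
drift. They include the inverse optimality of pointwise minimum-effort
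feedback~\cite{Freeman}, a nonquadratic penalty for input
limits~\cite{AbuKhalaf}, and IRL with experience replay~\cite{Modares}. The
main stability result, \cite[Thm.~3]{Vu}, is a two-power differential
inequality for the functional just described. A related design with a
quadratic input penalty appears in~\cite{VuInverse}.

Vu and Doan~\cite{VuDoan} pointed out that Jensen's inequality has the wrong
direction for the lower power, and used a bound on the derivative instead.
The same route is taken in \cite[Lem.~5]{Vu}. Its proof locates the maximum
of a Lipschitz function on the window, bounds the function from below near
that point, and separates two cases. The resulting decay constant depends on
the Lipschitz constant and on a bound for the integral. The critic analysis
in \cite[Thm.~2]{Vu}, like that of Vu \emph{et al.}~\cite{VuBachDoan}, treats
each power separately through Young's inequality, a shifted-power inequality,
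and a comparison of norms. The closed-loop proof then restricts the critic
weight in the functional and recombines the two powers one at a time.

\subsection{Contribution of the Paper}

This paper reproves \cite[Thm.~3]{Vu}, under its hypotheses, without using
any result of~\cite{Vu}. There are two main simplifications.

First, no inequality for general Lipschitz functions is needed, because the
function on the window satisfies a decay inequality. One integration bounds
its maximum and its dissipation by the same number, namely its initial value
plus the accumulated perturbation. Up to a constant, the Leibniz rule
subtracts exactly this number from the derivative of the functional
(Lemma~\ref{lem:window} and Theorem~\ref{thm:main}).

Second, the critic estimate reduces to two uses of convexity, which treat
both powers at once (Theorem~\ref{thm:critic}). Convexity also bounds the
Bellman residual and gives a brief proof of the cost construction of
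\cite[Thm.~1]{Vu}, which is included for completeness.

The controller and the functional are those of~\cite{Vu}. The elementary
tools are classical. Integrating a dissipation inequality is the usual energy
estimate, as in~\cite{Sontag}, and the tangent inequality is the usual first
step in analyzing gradient descent on convex losses, as in~\cite{Zinkevich}.
The contribution is their use here, in particular the pairing of the energy
estimate with the delayed term of the Leibniz rule.

\noindent\textit{Notation:}
$\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and
$\nabla\bphi$ is the Jacobian of a vector function $\bphi$. Trajectories are
locally absolutely continuous, and differential inequalities hold almost
everywhere. Arguments are omitted when they are clear.

% ============================================================
\section{Problem Formulation}

\subsection{Plant, Constraints, and Value Function}

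The plant is
\begin{equation}
\dot{\bx}=\bfv(\bx)+\bg(\bx)\bu,
\label{eq:plant}
\end{equation}
where $\bfv$ and $\bg$ are locally Lipschitz near a compact set
$\Omega\subset\mathbb R^n$ with the origin in its interior. The drift $\bfv$
is unknown, and $\hat{\bfv}(\bx,t)$ denotes its estimate. Inputs must lie in
$\mathbb U=\{\bu\in\mathbb R^m:|u_i|<\bar u_i\text{ for all }i\}$. States must
lie in $\IntC=\{\bx\in\Omega:h_\ell(\bx)>0\text{ for all }\ell\}$, which is
defined by finitely many $C^1$ functions and contains the origin.

The prescribed value function is $V_d=V_0+V_B$, where
$V_B=\kappa_B\mathcal B$ and $\kappa_B>0$. Both $V_0$ and $\mathcal B$ are
$C^1$ on $\IntC$, and $V_0$ is positive definite. The barrier satisfies
$\mathcal B\ge0$, $\mathcal B(\bm0)=0$, and $\mathcal B\to\infty$ when some
$h_\ell\to0^+$. The sublevel sets of $V_d$ are thus compact subsets of
$\IntC$.

Fix $a,b>0$ and $0<\gamma_1<1<\nu$. Put $\mu=(1+\gamma_1)/2$,
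$a_0=\min\{a,b\}$, and, for $s\ge0$,
\[
\Phi(s)=as^{\gamma_1}+bs^\nu,\qquad P(s)=\max\{s^\mu,s^\nu\}.
\]
The function $\Phi$ is the prescribed decay rate. The function $P$ is
increasing and carries both powers, since $P(s)\le s^\mu+s^\nu\le2P(s)$.
Comparing $s$ with $1$ gives
\begin{equation}
s\le P(s)\le\max\{s^q,s^\nu\},\qquad 0<q\le\mu.
\label{eq:P}
\end{equation}
In particular, $\Phi\ge a_0P$. Also $P(ks)\le k^\nu P(s)$ for $k\ge1$.

\subsection{Fixed-Time Comparison}

The next lemma is the standard comparison argument of~\cite{Polyakov} with a
residual term. Fix $\chi\in(0,1)$ and, for $c>0$, let
\[
T_\chi(c)=\frac1{(1-\chi)c}\left(\frac1{1-\mu}+\frac1{\nu-1}\right).
\]

\begin{lemma}[Comparison]
\label{lem:comparison}
Let $y\ge0$ satisfy $\dot y\le-cP(y)+\Delta$ on an interval starting at
$t_0$, where $\Delta\ge0$. Put $y_\Delta=P^{-1}(\Delta/(\chi c))$. On that
interval, $y\le\max\{y(t_0),y_\Delta\}$, and $y(t)\le y_\Delta$ whenever
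$t\ge t_0+T_\chi(c)$.
\end{lemma}

\begin{proof}
Above the level $y_\Delta$ one has $\dot y\le-(1-\chi)cP(y)<0$, so $y$ cannot
cross this level upward. If $y(t)>y_\Delta$, then $y$ stays above $y_\Delta$
and decreases on all of $[t_0,t]$, and
\[
(1-\chi)c(t-t_0)\le\int_{y(t)}^{y(t_0)}\!\frac{ds}{P(s)}
<\frac1{1-\mu}+\frac1{\nu-1}.\qedhere
\]
\end{proof}

% ============================================================
\section{Fixed-Time Integral Reinforcement Learning}

\subsection{Construction of the Cost}

Given weights $r_i>0$ with minimum $r_0$, define
\begin{align*}
\mathcal U_c(\bu)&=2\sum_{i=1}^m r_i\bar u_i
 \int_0^{u_i}\tanh^{-1}(s/\bar u_i)\,ds,\\
\pi_i(\bp)&=-\bar u_i\tanh\bigl(p_i/(2r_i\bar u_i)\bigr).
\end{align*}
The penalty $\mathcal U_c$ is strictly convex on $\mathbb U$. The map $\bpi$
takes values in $\mathbb U$, has Lipschitz constant $1/(2r_0)$, and satisfies
\begin{equation}
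\nabla\mathcal U_c(\bpi(\bp))=-\bp.
\label{eq:inverse}
\end{equation}
Hence $\bpi(\bp)$ is the unique minimizer of
$\bp^\top\bu+\mathcal U_c(\bu)$ on $\mathbb U$. At a given state and time, the
running cost and the Hamiltonian are
\begin{align*}
\ell_c(\bu)&=\bm L_1\bu+L_2+\mathcal B+\mathcal U_c(\bu),\\
H(\bu)&=\ell_c(\bu)+\nabla V_d^\top(\hat{\bfv}+\bg\bu).
\end{align*}
Write $\bc_d=\bg^\top\nabla V_d$ and
$\sigma_d=\nabla V_d^\top\hat{\bfv}+\Phi(V_d)$.

\begin{theorem}[Inverse-optimal cost]
\label{thm:cost}
Suppose that $|\sigma_d|<\sum_i\bar u_i|c_{d,i}|$. Then exactly one
$\lambda^*$ solves $\bc_d^\top\bpi(\lambda^*\bc_d)=-\sigma_d$. Set
$\bu_c=\bpi(\lambda^*\bc_d)$, $\bm L_1^\top=(\lambda^*-1)\bc_d$, and
\[
L_2=\lambda^*\sigma_d-\nabla V_d^\top\hat{\bfv}-\mathcal B-\mathcal U_c(\bu_c).
\]
Then $\bu_c$ uniquely minimizes $H$ on $\mathbb U$, uniquely minimizes
$\mathcal U_c$ subject to $\bc_d^\top\bu=-\sigma_d$, and satisfies
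\begin{equation}
\begin{gathered}
\bu_c=\bpi(\bm L_1^\top+\bc_d),\qquad H(\bu_c)=0,\\
\nabla V_d^\top(\hat{\bfv}+\bg\bu_c)=-\Phi(V_d).
\end{gathered}
\label{eq:nominal}
\end{equation}
\end{theorem}

\begin{proof}
The function $\lambda\mapsto-\bc_d^\top\bpi(\lambda\bc_d)$ is continuous and
strictly increasing, with limits $\pm\sum_i\bar u_i|c_{d,i}|$. This gives
$\lambda^*$. Let $F(\bu)=\lambda^*\bc_d^\top\bu+\mathcal U_c(\bu)$, whose
unique minimizer is $\bu_c$. Substitution gives $H(\bu)=F(\bu)-F(\bu_c)$, and
$F-\mathcal U_c$ is constant on the constraint hyperplane. The last identity
in \eqref{eq:nominal} restates $\bc_d^\top\bu_c=-\sigma_d$.
\end{proof}

At the origin $\nabla V_d=\bm0$, so \eqref{eq:nominal} holds there with
$\bm L_1$, $L_2$, and $\bu_c$ all zero. Only \eqref{eq:nominal} is used below.

\subsection{Critic Learning With Replay}

Let $\bphi$ be a $C^1$ basis, and write
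$V_d=V_B+\bW^{*\top}\bphi+\varepsilon$ with constant ideal weights $\bW^*$.
The critic is $\hat V=V_B+\hat{\bW}^\top\bphi$, and the plant is driven by
\begin{equation}
\bu=\hat{\bu}+\be_p,\qquad
\hat{\bu}=\bpi(\bm L_1^\top+\bg^\top\nabla\hat V).
\label{eq:policy}
\end{equation}
As in~\cite{Vu}, the probing signal $\be_p$ is chosen so that
$\|\be_p\|\le\bar e_p$ and $\bu\in\mathbb U$.

Each window $[s-T,s]$ of length $T>0$ supplies the data
\begin{align*}
\bom&=\bigl[\bphi(\bx)\bigr]_{s-T}^{s}
 -\int_{s-T}^{s}\nabla\bphi\,\bg\be_p\,d\tau,\\
\rho&=\bigl[V_B(\bx)\bigr]_{s-T}^{s}
 +\int_{s-T}^{s}\bigl(\ell_c(\hat{\bu})-\nabla V_B^\top\bg\be_p\bigr)d\tau.
\end{align*}
The index $j=0$ refers to the current window $[t-T,t]$, and $j=1,\ldots,M$ to
the recorded windows. Put
\[
\bar{\bom}_j=\frac{\bom_j}{1+\|\bom_j\|^2},\qquad
e_j=\frac{\hat{\bW}^\top\bom_j+\rho_j}{1+\|\bom_j\|^2},
\]
and let $\epsilon_j$ be the value of $e_j$ when $\hat{\bW}$ is replaced by
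$\bW^*$, with the data unchanged. For gains $k_1,k_2>0$ and
$\bm\Gamma=\bm\Gamma^\top\succ0$, the update law of~\cite{Vu} reads
\begin{equation}
\begin{gathered}
\dot{\hat{\bW}}=-\bm\Gamma\sum_{j=0}^M\bar{\bom}_j\Psi'(e_j),\\
\Psi(e)=\frac{k_1}{2\mu}|e|^{2\mu}+\frac{k_2}{2\nu}|e|^{2\nu}.
\end{gathered}
\label{eq:update}
\end{equation}
The loss $\Psi$ is even, convex, and $C^1$, because $2\mu>1$. Finally, let
$\tilde{\bW}=\hat{\bW}-\bW^*$ and
$V_W=\frac12\tilde{\bW}^\top\bm\Gamma^{-1}\tilde{\bW}$.

\begin{assumption}[Informative data]
\label{ass:data}
For some $\alpha>0$, one has
$\sum_{j=1}^M\bar{\bom}_j\bar{\bom}_j^\top\succeq\alpha\bm I$.
\end{assumption}

\begin{assumption}[Operating class]
\label{ass:class}
Fix $t_\star\ge T$. On the recorded windows and on every window $[t-T,t]$
with $t\ge t_\star$, the state lies in $\IntC$, the nominal identities
\eqref{eq:nominal} hold, and
\[
\|\bfv-\hat{\bfv}\|\le\bar\Delta_f,\qquad V_d\le\bar V_d,\qquad V_W\le\bar V_W.
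\]
These bounds are common to all trajectories in the class considered.
\end{assumption}

Both assumptions, including the bound on $\bfv-\hat{\bfv}$, are hypotheses of
\cite[Thm.~3]{Vu}. The identifier and the Koopman initialization of that paper
enter only through them. That theorem also lists bounds on $|\dot V_d|$ and on
the window integral of $V_d$, and takes $\mu>3/4$. These three conditions are
not used here.

Let $\bar V_g$, $\bar g$, $\bar\phi_g$, $\bar\varepsilon_g$, and $\bar F$ bound
$\|\nabla V_d\|$, $\|\bg\|$, $\|\nabla\bphi\|$, $\|\nabla\varepsilon\|$, and
$\|\bfv+\bg\bu\|$ for $\bu\in\mathbb U$ and $\bx$ in the compact set
$\{V_d\le\bar V_d\}$. Define
\begin{align*}
\bar v&=\bar g\Bigl(\bar\phi_g\sqrt{2\lambda_{\max}(\bm\Gamma)\bar V_W}
 +\bar\varepsilon_g\Bigr),\\
d&=\bar V_g\bigl(\bar\Delta_f+\bar g\bar e_p+\bar g\bar v/(2r_0)\bigr),\\
E&=T\bigl(\bar v^2/(2r_0)+\bar V_g\bar\Delta_f+\bar F\bar\varepsilon_g\bigr).
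\end{align*}

\begin{lemma}[Perturbation bounds]
\label{lem:errors}
Under Assumption~\ref{ass:class}, on each of its windows,
\begin{equation}
\dot V_d\le-\Phi(V_d)+d,\qquad |\epsilon_j|\le E.
\label{eq:errors}
\end{equation}
\end{lemma}

\begin{proof}
Put $\bp=\bm L_1^\top+\bc_d$ and
$\bv=\bg^\top(\nabla\bphi^\top\tilde{\bW}-\nabla\varepsilon)$. Then
$\bu_c=\bpi(\bp)$, $\hat{\bu}=\bpi(\bp+\bv)$, and $\|\bv\|\le\bar v$. Thus
$\|\hat{\bu}-\bu_c\|\le\bar v/(2r_0)$. By \eqref{eq:nominal},
\[
\dot V_d=-\Phi(V_d)+\nabla V_d^\top
\bigl[\bfv-\hat{\bfv}+\bg(\hat{\bu}-\bu_c+\be_p)\bigr],
\]
which gives the first bound. Next, $H$ is convex with minimum $H(\bu_c)=0$,
and $\nabla H(\hat{\bu})=-\bv$ by \eqref{eq:inverse}. Hence
\[
0\le H(\hat{\bu})\le-\bv^\top(\hat{\bu}-\bu_c)\le\bar v^2/(2r_0).
\]
The chain rule for $V_B+\bW^{*\top}\bphi=V_d-\varepsilon$ shows that
$\bW^{*\top}\bom_j+\rho_j$ is the integral over the window of
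\[
H(\hat{\bu})+\nabla V_d^\top(\bfv-\hat{\bfv})
-\nabla\varepsilon^\top(\bfv+\bg\hat{\bu}).
\]
Its absolute value is at most $E$, and normalization does not increase it.
\end{proof}

\begin{theorem}[Critic decay]
\label{thm:critic}
Suppose that Assumption~\ref{ass:data} holds and $|\epsilon_j|\le E$ for
$j=0,\ldots,M$. Put $\beta=\alpha\lambda_{\min}(\bm\Gamma)/(2M)$ and
\[
C_W=\min\Bigl\{\frac{k_1\beta^\mu}{\mu},\frac{k_2\beta^\nu}{\nu}\Bigr\},
\qquad\Delta_W=2(M+1)\Psi(E).
\]
Then, along \eqref{eq:update},
\begin{equation}
\dot V_W\le-C_WP(V_W)+\Delta_W.
\label{eq:critic}
\end{equation}
\end{theorem}

\begin{proof}
Let $z_j=\tilde{\bW}^\top\bar{\bom}_j=e_j-\epsilon_j$, so that
$\dot V_W=-\sum_{j=0}^Mz_j\Psi'(e_j)$. The tangent inequality and midpoint
convexity of the even function $\Psi$ give, in turn,
\[
z_j\Psi'(e_j)\ge\Psi(e_j)-\Psi(\epsilon_j)\ge2\Psi(z_j/2)-2\Psi(\epsilon_j).
\]
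By Assumption~\ref{ass:data}, some $j$ has
$z_j^2\ge\alpha\|\tilde{\bW}\|^2/M\ge4\beta V_W$. Since $\Psi\ge0$, summing
yields $\dot V_W\le-2\Psi(\sqrt{\beta V_W})+\Delta_W$, which implies
\eqref{eq:critic}.
\end{proof}

% ============================================================
\section{Stability of the Closed Loop}

The following lemma takes the place of the derivative-limited window bound
of~\cite{Vu}. Put
\[
K=\max\bigl\{a^{-1/(2-\gamma_1)},\;T^{\nu-1}/b\bigr\}.
\]

\begin{lemma}[The start of the window controls its integral]
\label{lem:window}
Let $y\ge0$ satisfy $\dot y\le-\Phi(y)+d$ on $[t-T,t]$, where $d\ge0$. Put
$N=y(t-T)+Td$ and $I=\int_{t-T}^ty\,d\tau$. Then $y(t)\le N$ and $P(I)\le KN$.
\end{lemma}

\begin{proof}
Integration gives $y(s)+\int_{t-T}^s\Phi(y)\,d\tau\le N$ for every $s$ in the
window. Thus $y\le N$, $\int y^{\gamma_1}\le N/a$, and $\int y^\nu\le N/b$.
Consequently, using Jensen's inequality for the second line,
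\begin{align*}
I&\le N^{1-\gamma_1}\textstyle\int y^{\gamma_1}\le N^{2-\gamma_1}/a,\\
I^\nu&\le T^{\nu-1}\textstyle\int y^\nu\le T^{\nu-1}N/b.
\end{align*}
Now apply \eqref{eq:P} with $q=1/(2-\gamma_1)$. This is allowed because
$\mu(2-\gamma_1)=1+\gamma_1(1-\gamma_1)/2\ge1$.
\end{proof}

For $\eta,\lambda_W>0$, the functional of~\cite{Vu} is
\[
\mathcal J=V_d+\eta I_V+\lambda_WV_W,\qquad
I_V(t)=\int_{t-T}^tV_d(\bx(\tau))\,d\tau.
\]

\begin{theorem}[Practical fixed-time stability]
\label{thm:main}
Consider \eqref{eq:plant}, \eqref{eq:policy}, and \eqref{eq:update} under
Assumptions~\ref{ass:data} and~\ref{ass:class}. For any $\eta,\lambda_W>0$, set
\begin{align*}
C&=\frac{\min\{a_0,\;a_0/K,\;\eta/K,\;\lambda_WC_W\}}{(1+\eta+\lambda_W)^\nu},\\
\Delta_J&=(1+\eta T)d+\lambda_W\Delta_W.
\end{align*}
Then, for $t\ge t_\star$,
\begin{equation}
\dot{\mathcal J}\le-CP(\mathcal J)+\Delta_J
\le-\tfrac C2\mathcal J^\mu-\tfrac C2\mathcal J^\nu+\Delta_J.
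\label{eq:main}
\end{equation}
With $\mathcal J_\Delta=P^{-1}(\Delta_J/(\chi C))$, every trajectory in the
class satisfies $\mathcal J\le\max\{\mathcal J(t_\star),\mathcal J_\Delta\}$ and
\[
V_d+\lambda_WV_W\le\mathcal J\le\mathcal J_\Delta
\quad\text{for }t\ge t_\star+T_\chi(C).
\]
Moreover, $|u_i|<\bar u_i$ for all $i$. If \eqref{eq:main} holds with
$\Delta_J=0$, then $\bx=\bm0$ and $\tilde{\bW}=\bm0$ for
$t\ge t_\star+T_\chi(C)$.
\end{theorem}

\begin{proof}
By \eqref{eq:errors}, Lemma~\ref{lem:window} applies to $y=V_d(\bx(\cdot))$,
with $N=V_d(\bx(t-T))+Td$. The Leibniz rule reads
\[
\dot I_V=-(N-V_d)+Td.
\]
Combining this with \eqref{eq:errors} and \eqref{eq:critic} gives
$\dot{\mathcal J}\le-Q+\Delta_J$, where
\[
Q=a_0P(V_d)+\eta(N-V_d)+\lambda_WC_WP(V_W).
\]
All three terms of $Q$ are nonnegative. Therefore $P(V_d)\le Q/a_0$ and
$P(V_W)\le Q/(\lambda_WC_W)$. Since $V_d\le P(V_d)$, also
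\[
P(I_V)\le KN\le K\bigl[P(V_d)+(N-V_d)\bigr]\le\frac{KQ}{\min\{a_0,\eta\}}.
\]
Finally, $\mathcal J\le(1+\eta+\lambda_W)\max\{V_d,I_V,V_W\}$, so these three
bounds give $CP(\mathcal J)\le Q$. This proves \eqref{eq:main}.

The convergence claims follow from Lemma~\ref{lem:comparison}, with
$\mathcal J_\Delta=0$ when $\Delta_J=0$. The policy $\hat{\bu}$ lies in
$\mathbb U$ because $\bpi$ does, and the probing signal is chosen to keep
$\bu$ there.
\end{proof}

The remaining clause of \cite[Thm.~3]{Vu} is forward invariance under the
conditions of \cite[Lem.~6]{Vu}. It is conditional there, and it is so here.

\begin{lemma}[Forward invariance]
Let $\bx(t_\star)\in\IntC$. Suppose that, while the state remains in $\IntC$,
the solution continues and \eqref{eq:main} holds with fixed constants. Suppose
also that an exit can occur only where some $h_\ell$ vanishes. Then
$\bx(t)\in\IntC$ for all $t\ge t_\star$.
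\end{lemma}

\begin{proof}
Before a first exit, Lemma~\ref{lem:comparison} gives
$\kappa_B\mathcal B\le\mathcal J\le\max\{\mathcal J(t_\star),\mathcal J_\Delta\}$.
An exit would force $\mathcal B\to\infty$.
\end{proof}

\begin{remark}[Why the constants matter]
Under Assumption~\ref{ass:class}, $\mathcal J$ is bounded and
$\dot{\mathcal J}$ is bounded above. An inequality of the form \eqref{eq:main}
could thus be obtained merely by taking $\Delta_J$ large, but its residual set
could contain the whole operating region. Theorem~\ref{thm:main} does not take
this shortcut. Its constant $C$ involves none of the bounds in
Assumption~\ref{ass:class}. Its residual tends to zero as $\bar\Delta_f$,
$\bar e_p$, $\bar\varepsilon_g$, and $\bar V_W$ tend to zero with the other
constants fixed. By contrast, the decay constant $C_1$ constructed
in~\cite{Vu} depends on the operating bounds, and the residual there contains
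a coupling constant that survives this limit.
\end{remark}

\begin{remark}[Recovering the original residual]
Write $d=\delta+c\sqrt{\bar V_W}$, where $\delta$ collects the terms free of
$\bar V_W$. The proof of Lemma~\ref{lem:errors} also gives the pointwise bound
\[
\dot V_d+\Phi(V_d)\le\delta+c\sqrt{V_W}\le\delta+c+cP(V_W).
\]
If $\lambda_WC_W>c$, this bound can be used for the first term of
$\dot{\mathcal J}$. Then \eqref{eq:main} holds with $\lambda_WC_W-c$ in place
of $\lambda_WC_W$ in $C$, and with residual
$\delta+c+\eta Td+\lambda_W\Delta_W$. For the same $\delta$, $c$, and
$\Delta_W$, this is at most the expression
\[
(1+\eta T)(\delta+c)+\eta Tc(\bar V_W^\mu+\bar V_W^\nu)+\lambda_W\Delta_W
\]
obtained in~\cite{Vu}. The theorem there asserts only that suitable constants
exist, and no claim is made that $C$ is numerically better in every regime.
\end{remark}

% ============================================================
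\section{Conclusion}

The practical fixed-time stability theorem of~\cite{Vu} was derived from
convexity and one integration of the state decay inequality. The proof needs
no Lipschitz window estimate and no restriction on the weights of the
functional, and its decay constant is independent of the operating bounds. As
in the original theorem, the conclusion applies to trajectories with
informative replay data that satisfy the nominal identities and the stated
bounds on all sampling windows.

\begin{thebibliography}{10}

\bibitem{Polyakov}
A.~Polyakov, ``Nonlinear feedback design for fixed-time stabilization of
linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~8,
pp.~2106--2110, 2012.

\bibitem{Vu}
T.~D. Vu, ``Safety-critical Koopman-MPC-initialized practical fixed-time
integral reinforcement learning for unknown nonlinear systems,''
arXiv:2611.41546, 2026.

\bibitem{Freeman}
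R.~A. Freeman and P.~V. Kokotovi\'c, ``Inverse optimality in robust
stabilization,'' \emph{SIAM J. Control Optim.}, vol.~34, no.~4,
pp.~1365--1391, 1996.

\bibitem{AbuKhalaf}
M.~Abu-Khalaf and F.~L. Lewis, ``Nearly optimal control laws for nonlinear
systems with saturating actuators using a neural network HJB approach,''
\emph{Automatica}, vol.~41, no.~5, pp.~779--791, 2005.

\bibitem{Modares}
H.~Modares, F.~L. Lewis, and M.-B. Naghibi-Sistani, ``Integral reinforcement
learning and experience replay for adaptive optimal control of
partially-unknown constrained-input continuous-time systems,''
\emph{Automatica}, vol.~50, no.~1, pp.~193--202, 2014.

\bibitem{VuInverse}
T.~D. Vu, ``Fixed-time integral reinforcement learning for unknown nonlinear
systems via inverse-optimal design,'' arXiv:2611.41568, 2026.

\bibitem{VuDoan}
T.~D. Vu and M.~Doan, ``Fixed-time integral reinforcement learning for
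saturated nonlinear multi-agent systems under FDI attacks,''
arXiv:2609.06163, 2026.

\bibitem{VuBachDoan}
T.~D. Vu, M.~N. Bach, and M.~Doan, ``Event-triggered practical fixed-time
integral reinforcement learning for unknown nonlinear systems,''
arXiv:2610.00800, 2026.

\bibitem{Sontag}
E.~D. Sontag, ``Comments on integral variants of ISS,'' \emph{Syst. Control
Lett.}, vol.~34, pp.~93--100, 1998.

\bibitem{Zinkevich}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal
gradient ascent,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2003,
pp.~928--936.

\end{thebibliography}

\end{document}
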